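# Exact Analysis of Variance and Finite-Sample Curve Checking for Local Polynomial Smoothers

Claude

*Autonomous unpublished manuscript*

Tests based on local polynomial regression compare two residual sums of squares and refer the result to a distribution indexed by degrees of freedom (DF). In finite samples, however, the local fit may have a larger residual sum of squares than the polynomial that it is meant to improve on. This article determines the kernels for which this never happens. For a continuous, even, nonnegative, integrable kernel and any one polynomial degree, it is ruled out on all designs if and only if an explicit function of two variables is nonnegative definite. It is then ruled out for all degrees and all varying-coefficient models as well. Such kernels are called contractive. The logistic kernel is contractive, and so is the exponential kernel in up to three dimensions. The Gaussian kernel and compactly supported kernels are not, and no contractive kernel exists in 19 or more dimensions. With a contractive kernel, the approximate $F$ test based on the usual DFs is conservative on every design, for all critical values above an explicit threshold. This result assumes iid normal errors, a linear null model reproduced by the smoother, and a bandwidth that does not depend on the responses. Iterated smoothing converges on every design with the logistic and exponential kernels, whereas iterated Gaussian local linear smoothing can diverge.

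KEY WORDS: Boosting; Degrees of freedom; Generalized likelihood ratio; Goodness of fit; Positive definite kernel; Varying-coefficient model.

## 1. INTRODUCTION

Inference for smoothers imitates the analysis of variance. The residual sum of squares $\mathrm{RSS}_0$ of a parametric fit is compared with the residual sum of squares $\mathrm{RSS}_1$ of a linear smoother $\mathbf S$, and $\operatorname{tr}(2\mathbf S-\mathbf S^T\mathbf S)$ plays the role of the number of parameters (Cleveland and Devlin 1988; Hastie and Tibshirani 1990). Fan, Zhang, and Zhang (2001) justified the resulting generalized likelihood ratio (GLR) test asymptotically, for regular designs and shrinking bandwidths. Zhang (2003) calibrated the test through DFs. For $p$th degree local polynomials with a nonnegative kernel peaked at 0, that article also obtained the finite-sample inequalities

$$p+1\le \operatorname{tr}(\mathbf S^T\mathbf S)\le \operatorname{tr}(\mathbf S)\le \operatorname{tr}(2\mathbf S-\mathbf S^T\mathbf S)<n .$$

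These inequalities concern traces. The test depends on the whole matrix $\mathbf S+\mathbf S^T-\mathbf S^T\mathbf S$, and the analogy with a linear model requires its eigenvalues to lie in $[0,1]$. This is automatic for symmetric smoothers with eigenvalues in $[0,1]$, such as smoothing splines (Buja, Hastie, and Tibshirani 1989). Local polynomial smoothers are not symmetric, and the literature has worked around the difficulty. Azzalini and Bowman (1993) approximated the null distribution separately for each design. Huang and Chen (2008) obtained an analysis of variance by integrating local sums of squares, which replaces $\mathbf S$ by a different, symmetric matrix.

The spectrum of $\mathbf S$ has been studied in special cases. Luati and Proietti (2010) treated equally spaced designs. Cornillon, Hengartner, and Matzner-Løber (2008, 2014) showed that iterated local constant smoothing is stable for positive definite kernels and can diverge for the uniform and Epanechnikov kernels. Their positive result uses the similarity of the local constant smoother to a symmetric matrix, which is not available for higher degrees. It also does not compare residual sums of squares.

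This article shows that the ordinary local polynomial smoother does have an exact analysis of variance on every design, provided that the kernel is suitably chosen. The contributions are as follows:

1. A necessary and sufficient condition on the kernel is given for $\mathrm{RSS}_1\le\mathrm{RSS}_0$ to hold on all designs. It does not involve the degree, the bandwidth, or the number of regressors. The logistic kernel satisfies it, whereas the kernels in most common use do not.

2. Under this condition and normal errors, the $F$ approximation becomes a finite-sample bound above an explicit threshold. No design density or small bandwidth is needed.

3. A strict form of the condition makes iterated local polynomial smoothing converge on every design. Positive definiteness of the kernel is shown to be insufficient for local linear fits.

Section 2 characterizes the kernels and gives examples. Section 3 treats the size and power of tests. Section 4 considers iterated smoothing, and Section 5 lists the limits of the results. Proofs are collected in the Appendix.

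## 2. LOCAL LEAST SQUARES AND CONTRACTIVE KERNELS

### 2.1 The Smoother Matrix

Consider the varying-coefficient model

$$Y_i=a_1(U_i)X_{1i}+\cdots+a_d(U_i)X_{di}+\varepsilon_i,\qquad i=1,\ldots,n, \tag{1}$$

with $U_i\in\mathbb R^r$. The covariates are treated as fixed, and ties are allowed. The case $d=1$, $X_{1i}\equiv1$ is the nonparametric regression model.

Given vectors $\mathbf Z_i\in\mathbb R^D$, a kernel $K$, and a bandwidth $h>0$, define

$$\hat{\boldsymbol\beta}(u)=\arg\min_{\boldsymbol\beta}\sum_{i=1}^n(Y_i-\mathbf Z_i^T\boldsymbol\beta)^2K\{(U_i-u)/h\},\qquad \hat Y_i=\mathbf Z_i^T\hat{\boldsymbol\beta}(U_i). \tag{2}$$

Write $\hat{\mathbf y}=\mathbf S_h\mathbf y$. The $p$th degree local polynomial fit of (1) is obtained when $\mathbf Z_i$ lists the products of the $X_{ji}$ with the monomials in $U_i$ of degree at most $p$. Centering the monomials at $u$ does not change the fitted values. Unless stated otherwise, the $\mathbf Z_i$ are arbitrary. A *design* is any list $(U_i,\mathbf Z_i)$ for which the minimizer in (2) is unique at each $u=U_i$.

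Set

$$\mathbf Q_h=\mathbf S_h+\mathbf S_h^T-\mathbf S_h^T\mathbf S_h=\mathbf I-(\mathbf I-\mathbf S_h)^T(\mathbf I-\mathbf S_h).$$

Then $\operatorname{tr}(\mathbf Q_h)=\operatorname{tr}(2\mathbf S_h-\mathbf S_h^T\mathbf S_h)$, and no eigenvalue of $\mathbf Q_h$ exceeds 1. The eigenvalues are all nonnegative if and only if

$$\|\mathbf y-\mathbf S_h\mathbf y\|\le\|\mathbf y\|\quad\text{for all }\mathbf y\in\mathbb R^n. \tag{3}$$

Let $\mathcal M_0$ be a linear subspace of $\{(\mathbf Z_i^T\boldsymbol\beta)_{i=1}^n:\boldsymbol\beta\in\mathbb R^D\}$, and let $\mathbf P_0$ be the orthogonal projection onto it. An example is the hypothesis that all coefficients in (1) are constant. Put

$$\mathrm{RSS}_0=\|\mathbf y-\mathbf P_0\mathbf y\|^2,\qquad \mathrm{RSS}_1=\|\mathbf y-\mathbf S_h\mathbf y\|^2 .$$

Because $\mathbf S_h\mathbf P_0=\mathbf P_0$, property (3) is equivalent to $\mathrm{RSS}_1\le\mathrm{RSS}_0$ for all $\mathbf y$. It therefore says that the GLR statistic $(n/2)\log(\mathrm{RSS}_0/\mathrm{RSS}_1)$ is never negative.

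### 2.2 Characterization of the Kernels

Throughout, $K$ satisfies the following condition.

*Condition (A).* The kernel $K$ on $\mathbb R^r$ is continuous, even, nonnegative, and integrable, and is scaled so that $K(0)=1$.

Define

$$\mathcal C(x,y)=K(x-y)\{K(x)+K(y)\}-K(x)K(y). \tag{4}$$

Call $K$ *contractive* if the matrix $[\mathcal C(x_a,x_b)]$ is nonnegative definite for every finite set of distinct points $x_a$. Call it *strictly contractive* if these matrices are positive definite.

Let $u_1,\ldots,u_k$ be the distinct values of the $U_i$, and define

$$\mathbf K=\Big[K\Big(\frac{u_a-u_b}{h}\Big)\Big]_{a,b=1}^k,\qquad \mathbf C_i=\Big[\mathcal C\Big(\frac{u_a-U_i}{h},\frac{u_b-U_i}{h}\Big)\Big]_{a,b=1}^k,\qquad \mathbf g_i=\big(\mathbf Z_i^T\hat{\boldsymbol\beta}(u_a)\big)_{a=1}^k .$$

Let $\mathcal N$ be the space of vectors $\mathbf y$ such that $\sum_{i:U_i=u_a}Y_i\mathbf Z_i=0$ for every $a$. If the $U_i$ are distinct and the $\mathbf Z_i$ are nonzero, then $\mathcal N=\{0\}$.

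**Theorem 1.** Assume Condition (A), and fix $p\ge0$. The following statements are equivalent:

(a) $K$ is contractive.

(b) Inequality (3) holds for every bandwidth and every design, with arbitrary $D$ and $\mathbf Z_i$.

(c) Inequality (3) holds for the $p$th degree local polynomial smoother in the nonparametric regression model, for every bandwidth and every design.

When they hold, $\mathbf K$ is invertible and

$$\|\mathbf y\|^2=\|\mathbf y-\mathbf S_h\mathbf y\|^2+\sum_{i=1}^n\mathbf g_i^T\mathbf K^{-1}\mathbf C_i\mathbf K^{-1}\mathbf g_i . \tag{5}$$

If $K$ is strictly contractive, then the last sum vanishes if and only if $\mathbf y\in\mathcal N$.

Identity (5) is the analysis of variance. It splits the total sum of squares into the usual residual sum of squares and $n$ nonnegative terms. The DF $\operatorname{tr}(2\mathbf S_h-\mathbf S_h^T\mathbf S_h)$ is then a sum of eigenvalues in $[0,1]$, as it is for a smoothing spline. Moreover, the operator norm of $\mathbf S_h$ is at most 2, whatever the design, the degree, and the number of regressors.

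The design drops out for the following reason. The explained sum of squares is a complicated function of the design when written in terms of the responses. When written in terms of the local coefficients $\hat{\boldsymbol\beta}(u_a)$, it is additive over the observations, so one observation at a time can be checked.

### 2.3 Which Kernels Are Contractive

**Theorem 2.**

(a) The logistic kernel $K(x)=\operatorname{sech}^2(x/2)$ and the Cauchy kernel $K(x)=1/(1+x^2)$ are strictly contractive for $r=1$. The exponential kernel $K(x)=e^{-\|x\|}$ is strictly contractive for $r\le3$.

(b) A contractive kernel satisfying Condition (A) is positive definite, and $K(x)\ge c_1e^{-c_2\|x\|}$ for some $c_1,c_2>0$. Hence neither the Gaussian kernel nor any compactly supported kernel satisfying Condition (A) is contractive.

(c) No spherically symmetric kernel satisfying Condition (A) is contractive when $r\ge8$. No kernel satisfying Condition (A) is contractive when $r\ge19$.

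Exponential tails are thus the lightest that permit (3) on all designs. The cost in estimation accuracy is modest. For local linear regression with $r=1$, the classical minimal asymptotic mean integrated squared error (AMISE) is proportional to $\{(\int t^2K)^{1/2}\int K^2\}^{4/5}$, with $K$ normalized as a density (Fan and Gijbels 1996). Table 1 evaluates this factor.

*Table 1. Contractivity and Relative AMISE of Four Kernels, $r=1$*

| Kernel | Contractive | AMISE relative to Epanechnikov |
|---|---|---|
| Epanechnikov | No | 1.00 |
| Gaussian | No | 1.04 |
| Logistic | Yes | 1.10 |
| Exponential | Yes | 1.25 |

In the reproducing kernel Hilbert space of $K$, contractivity reads $2\langle g,Kg\rangle\ge g(0)^2$ for finite combinations $g$ of translates of $K$, where $Kg$ is the pointwise product. When $K$ is the fundamental solution of an elliptic operator, this is a form of the weighted positivity that Maz'ya (2002) used to study boundary regularity. That property also fails in high dimensions. The proof for the exponential kernel uses the integration by parts familiar from that setting.

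## 3. MODEL ASSESSMENT

### 3.1 Size of the $F$ Test

Let $d_0=\dim\mathcal M_0$, and define

$$\nu_1=\operatorname{tr}(2\mathbf S_h-\mathbf S_h^T\mathbf S_h)-d_0,\qquad \nu_2=n-\operatorname{tr}(2\mathbf S_h-\mathbf S_h^T\mathbf S_h),\qquad F=\frac{(\mathrm{RSS}_0-\mathrm{RSS}_1)/\nu_1}{\mathrm{RSS}_1/\nu_2}.$$

For $\nu_1,\nu_2>0$, the statistic $F$ is an increasing function of the GLR statistic. It is customarily referred to the $F_{\nu_1,\nu_2}$ distribution, with fractional DFs.

**Theorem 3.** Let $K$ satisfy Condition (A) and be contractive, and let $h$ not depend on the responses. Suppose that the errors are iid $N(0,\sigma^2)$, that $E\mathbf y\in\mathcal M_0$, and that $\nu_1>0$. Then, on every design with $\nu_2>2$,

$$P(F>c)\le P(F_{\nu_1,\nu_2}>c)\qquad\text{for all }c\ge c^*=\Big(1+\frac4{\nu_1}\Big)\frac{\nu_2}{\nu_2-2}. \tag{6}$$

Moreover, on every design,

$$P\{(\mathrm{RSS}_0-\mathrm{RSS}_1)/\sigma^2>c\}\le P(\chi^2_{\nu_1}>c)\qquad\text{for all }c\ge\nu_1+4. \tag{7}$$

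Rejecting when $F$ exceeds both $c^*$ and the usual upper $\alpha$ point therefore gives a test of level at most $\alpha$. The threshold is typically inactive:

- For $(\nu_1,\nu_2)=(3,20)$, $c^*=2.59$ and the 5% point is $3.10$.
- For $(\nu_1,\nu_2)=(10,100)$, $c^*=1.43$ and the 5% point is $1.93$.

Equality holds in (6) when $\mathbf S_h$ is an orthogonal projection, as in the limit $h\to\infty$. The proof uses only (3) and $\mathbf S_h\mathbf P_0=\mathbf P_0$, so it also covers smoothing splines that reproduce the null model.

The bound can fail without (3). Take $p=0$, $h=1$, and a kernel equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. Let the design consist of $m$ well-separated triples of consecutive integers, and test for a constant mean. Each triple contributes the eigenvalues $1$, $3/4$, and $-5/12$ to $\mathbf Q_h$. As $m\to\infty$, the central limit theorem shows that the null variance of $F$ exceeds its nominal value by the factor $247/160$. The size of the nominal 5% test tends to 9.3%.

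### 3.2 Power

A negative eigenvalue of $\mathbf Q_h$ is also a direction in which the test is blind.

**Theorem 4.** Assume Condition (A) and iid $N(0,\sigma^2)$ errors. Let $E\mathbf y=\boldsymbol\mu_0+\tau\boldsymbol\mu$, with $\boldsymbol\mu_0\in\mathcal M_0$ and $\tau\ge0$.

(a) Let $K$ be contractive and $c>0$. On every design, $P\{(\mathrm{RSS}_0-\mathrm{RSS}_1)/\sigma^2>c\}$ is nondecreasing in $\tau$, so the known-variance test is unbiased. Suppose in addition that $K$ is strictly contractive, that $\mathbf S_h$ is a local polynomial smoother for model (1), and that $\boldsymbol\mu\notin\mathcal M_0$ is a mean vector of that model. Then this probability tends to 1 as $\tau\to\infty$.

(b) Let $K$ not be contractive. For every $p$ and $h$, there exist a design and a mean vector $\boldsymbol\mu$ in the nonparametric regression model such that the $p$th degree fit satisfies $P(\mathrm{RSS}_1>\mathrm{RSS}_0)\to1$ as $\tau\to\infty$. The power of every test that rejects only for positive values of the GLR statistic then tends to 0.

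## 4. ITERATED SMOOTHING

Smoothing the residuals and adding the result to the fit is known as twicing (Tukey 1977). Its repetition is $L_2$ boosting (Bühlmann and Yu 2003). After $j$ steps the residual vector is $(\mathbf I-\mathbf S_h)^j\mathbf y$. For an additive model, one may cycle through smoothers in different variables.

**Theorem 5.**

(a) Let $\mathbf S_1,\ldots,\mathbf S_L$ be smoothers of the form (2) on the same $n$ observations. Each may have its own smoothing variable, regressors, bandwidth, and strictly contractive kernel satisfying Condition (A). Let $\mathcal N_1,\ldots,\mathcal N_L$ be the corresponding spaces $\mathcal N$, and put $\mathbf A=(\mathbf I-\mathbf S_L)\cdots(\mathbf I-\mathbf S_1)$. Then $\|\mathbf A^j\mathbf y\|$ is nonincreasing in $j$, and $\mathbf A^j$ converges geometrically to the orthogonal projection onto $\bigcap_l\mathcal N_l$. Every nonzero eigenvalue $z$ of each $\mathbf S_l$ satisfies $|1-z|<1$.

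(b) For the Gaussian kernel and $r=1$, there is a design with four distinct points on which the local linear smoother has a negative eigenvalue. Hence $(\mathbf I-\gamma\mathbf S_h)^j$ is unbounded for every step size $\gamma>0$.

The design in part (b) is heavily replicated and is not meant to be typical. It shows that the guarantee for positive definite kernels known in the local constant case does not extend to local linear fits.

## 5. DISCUSSION

The kernel is usually regarded as a minor choice in local regression, because it affects only constants in the asymptotic risk. Theorem 1 shows that it also decides whether sums of squares behave on all designs as they do in a linear model. For one smoothing variable, the logistic kernel provides this behavior at a 10% cost in AMISE. Because the $\mathbf Z_i$ are arbitrary, the kernel may also be applied to a transformation of $U$, such as its ranks, while the polynomial is fitted on the original scale.

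Several questions remain open.

1. Theorem 3 does not cover bandwidths selected from the responses, nonnormal errors, or null hypotheses that contain unknown functions. It also does not quantify how conservative the test is.

2. Contractivity is necessary and sufficient for (3), but its necessity has not been shown for (6) or for the convergence of iterated smoothing.

3. The largest dimension that admits a contractive kernel lies between 3 and 18, and is not determined here.

4. The most efficient contractive kernel is unknown, even for $r=1$.

## APPENDIX: PROOFS OF MAIN RESULTS

Rescaling the $U_i$ reduces all statements to $h=1$. Write $\mathbf S=\mathbf S_h$.

### Proof of Theorem 1

**Lemma A.1.** Let $K$ satisfy Condition (A) and be contractive. Then $[K(x_a-x_b)]$ is positive definite for distinct points $x_a$, and

$$K(x+t)\ge K(x)K(t)^2/16\qquad\text{for all }x,t. \tag{A.1}$$

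Consequently, $K\le1$, and $K(x)\ge c_1e^{-c_2\|x\|}$ for some $c_1,c_2>0$.

*Proof.* From $\mathcal C(x,x)=K(x)\{2-K(x)\}\ge0$ it follows that $K\le2$, so $K$ is square integrable. Integrating $\sum_{a,b}c_ac_b\,\mathcal C(x_a-z,x_b-z)\ge0$ over $z$ gives

$$2\Big(\int K\Big)\sum_{a,b}c_ac_bK(x_a-x_b)\ge\int\Big\{\sum_ac_aK(x_a-z)\Big\}^2dz .$$

The right side is positive for $\mathbf c\ne0$. Indeed, the Fourier transform of $K$ is nonzero near the origin, and a nontrivial exponential sum cannot vanish on an open set. This proves positive definiteness, and hence $K\le1$.

Put $y=x+t$. If $K(y)>K(t)/2$ or $K(x)=0$, then (A.1) is immediate. Otherwise,

$$\mathcal C(x,y)\ge K(x)\{K(t)-K(y)\}\ge K(x)K(t)/2,$$

whereas $\mathcal C(x,y)^2\le\mathcal C(x,x)\mathcal C(y,y)\le4K(x)K(y)$. This gives (A.1). Finally, choose $\delta>0$ such that $K(t)\ge1/2$ for $\|t\|\le\delta$. Iterating (A.1) yields $K(x)\ge64^{-\lceil\|x\|/\delta\rceil}$. ∎

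*(a) implies (b).* By Lemma A.1, $\mathbf K$ is invertible. Let $\mathbf B$ be the $k\times D$ matrix with rows $\hat{\boldsymbol\beta}(u_a)^T$, so that $\mathbf g_i=\mathbf B\mathbf Z_i$. Let $\boldsymbol\Phi$ be the $k\times D$ matrix with rows $\sum_{i:U_i=u_a}Y_i\mathbf Z_i^T$. Put $\boldsymbol\Delta_i=\operatorname{diag}\{K(u_a-U_i)\}_{a=1}^k$. The normal equations of (2) at $u_1,\ldots,u_k$ can be written together as

$$\mathbf K\boldsymbol\Phi=\sum_{i=1}^n\boldsymbol\Delta_i\mathbf g_i\mathbf Z_i^T. \tag{A.2}$$

With $\mathbf c_i=\mathbf K^{-1}\mathbf g_i$, it follows that

$$\mathbf y^T\hat{\mathbf y}=\operatorname{tr}(\mathbf B^T\boldsymbol\Phi)=\sum_i\mathbf g_i^T\mathbf K^{-1}\boldsymbol\Delta_i\mathbf g_i=\sum_i\mathbf c_i^T\boldsymbol\Delta_i\mathbf K\mathbf c_i .$$

Also, $\hat Y_i$ is the entry of $\mathbf g_i=\mathbf K\mathbf c_i$ at the site $U_i$. Thus $\hat Y_i=\mathbf k_i^T\mathbf c_i$, where $\mathbf k_i=(K(u_a-U_i))_{a=1}^k$. Therefore,

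$$\|\mathbf y\|^2-\|\mathbf y-\hat{\mathbf y}\|^2=2\mathbf y^T\hat{\mathbf y}-\|\hat{\mathbf y}\|^2=\sum_i\mathbf c_i^T\big(\boldsymbol\Delta_i\mathbf K+\mathbf K\boldsymbol\Delta_i-\mathbf k_i\mathbf k_i^T\big)\mathbf c_i .$$

The matrix in parentheses is $\mathbf C_i$. This proves (5) and (3).

If $K$ is strictly contractive, then the sum vanishes if and only if $\mathbf B\mathbf Z_i=0$ for all $i$. Since the $\mathbf Z_i$ span $\mathbb R^D$, this means $\mathbf B=0$. By (A.2) and uniqueness in (2), $\mathbf B=0$ is equivalent to $\boldsymbol\Phi=0$, that is, to $\mathbf y\in\mathcal N$.

*(b) implies (c).* Statement (c) is a special case of (b).

*(c) implies (a).* Replicate each site, using equal responses at tied sites. Then (c) gives

$$2\sum_aw_aY_a\hat Y_a\ge\sum_aw_a\hat Y_a^2 \tag{A.3}$$

for the local polynomial fit with arbitrary positive rational case weights $w_a$.

Let $x_0=0,x_1,\ldots,x_m$ be distinct points with $K(x_a-x_b)>0$ for all $a,b$. Let $D$ be the dimension of the space of polynomials of degree at most $p$. Choose further points $z_1,\ldots,z_{D-1}$ with two properties:

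- They are so close to 0 that $K$ is positive on all differences of the chosen points.
- For each $a$, polynomial interpolation at $x_a,z_1,\ldots,z_{D-1}$ is uniquely solvable.

The second property holds for generic $z_j$, because each interpolation determinant is a nonzero polynomial in them. Let $\pi$ be the polynomial of degree at most $p$ with $\pi(0)=1$ and $\pi(z_j)=0$ for all $j$. Then $\pi(x_a)\ne0$ for every $a$.

Fix real numbers $c_0,\ldots,c_m$. Give each $z_j$ weight $M$ and response 0. Give $x_0$ weight $w_0=1$, and give each other $x_a$ weight $w_a=\epsilon$. Let the response at $x_a$ be $c_a/\{w_a\pi(x_a)\}$. As $M\to\infty$, the polynomial fitted at $x_a$ is forced to vanish at the $z_j$. It therefore converges to $\gamma_a\pi$, where

$$\gamma_a=\frac{\sum_bK(x_a-x_b)c_b}{\sum_bK(x_a-x_b)w_b\pi(x_b)^2}.$$

Keeping only the term at $x_0$ on the right side of (A.3) gives $2\sum_ac_a\gamma_a\ge\gamma_0^2$. As $\epsilon\to0$, the denominator of $\gamma_a$ tends to $K(x_a)$. Hence the matrix $\mathbf T$ with entries

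$$T_{ab}=K(x_a-x_b)\Big\{\frac1{K(x_a)}+\frac1{K(x_b)}\Big\}-K(x_a)K(x_b)$$

is nonnegative definite. Its row with index 0 consists of 1s. Taking the Schur complement of $T_{00}$ shows that $[T_{ab}-1]$ is nonnegative definite. So is $[\mathcal C(x_a,x_b)]$, because

$$\frac{\mathcal C(x_a,x_b)}{K(x_a)K(x_b)}=(T_{ab}-1)+K(x_a)K(x_b).$$

If $K>0$ everywhere, this proves (a). Otherwise, let $v$ be a zero of $K$ with smallest norm. Apply the preceding conclusion to the points $0$, $v/2$, and $tv$, and let $t\uparrow1$. By continuity, $\mathcal C$ is nonnegative definite on $\{v/2,v\}$. This is impossible, since $\mathcal C(v,v)=0$ and $\mathcal C(v/2,v)=K(v/2)^2>0$. ∎

### Proof of Theorem 2

*Part (a).* For the logistic kernel, use the identities

$$\frac1{K(x)}+\frac1{K(y)}=1+\cosh\frac{x+y}2\cosh\frac{x-y}2,\qquad \cosh\frac{x+y}2-\cosh\frac{x-y}2=2\sinh\frac x2\sinh\frac y2 .$$

They give

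$$\frac{\mathcal C(x,y)}{K(x)K(y)}=\operatorname{sech}^2\frac{x-y}2+2\sinh\frac x2\,\sinh\frac y2\,\operatorname{sech}\frac{x-y}2 .$$

Both $\operatorname{sech}$ and $\operatorname{sech}^2$ have positive Fourier transforms. Thus the first term is positive definite and the second is nonnegative definite.

For the Cauchy kernel, $\mathcal C(x,y)/\{K(x)K(y)\}=K(x-y)+2xyK(x-y)$, and the same argument applies.

For the exponential kernel it suffices to take $r=3$, since lower dimensions follow by restriction. Let $\mathcal L=(1-\Delta)^2$, where $\Delta$ is the Laplacian. The Fourier transform of $K$ is $8\pi(1+\|\omega\|^2)^{-2}$, so $\mathcal LK=8\pi\delta_0$. Hence $K$ belongs to the Sobolev space $H^2(\mathbb R^3)$ and is its reproducing kernel for the inner product

$$\langle f,g\rangle=\frac1{8\pi}\int(f-\Delta f)(g-\Delta g).$$

For smooth, compactly supported $g$, direct expansion gives

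$$g\,\mathcal Lg=\tfrac12\mathcal L(g^2)+\tfrac12g^2+(\Delta g)^2+2\|\nabla g\|^2-2\sum_{i,j}\partial_i\partial_j(\partial_ig\,\partial_jg).$$

Multiplying by $K$ and integrating by parts yields

$$8\pi\langle g,Kg\rangle=4\pi g(0)^2+\int K\big\{\tfrac12g^2+(\Delta g)^2\big\}+2\int\nabla g^T(K\mathbf I-\nabla^2K)\nabla g .$$

The Hessian $\nabla^2K$ has eigenvalues $K$, $-K/\|x\|$, and $-K/\|x\|$, so the last integral is nonnegative. Therefore,

$$2\langle g,Kg\rangle-g(0)^2\ge\frac1{8\pi}\int Kg^2 .$$

Since $H^2(\mathbb R^3)$ is a Banach algebra of continuous functions, this inequality extends by density to all $g\in H^2$. Take $g=\sum_ac_aK(\cdot-x_a)$ with $\mathbf c\ne0$. By the reproducing property, the left side equals $\sum_{a,b}c_ac_b\,\mathcal C(x_a,x_b)$. The right side is positive.

*Part (b).* This is contained in Lemma A.1.

*Part (c).* Suppose that $K$ is contractive. Since $\mathcal C$ is bounded and continuous, $\iint\mathcal C\,d\eta\,d\eta\ge0$ for every finite measure $\eta$. Let $V$ be the distance between two independent uniform points on the unit sphere. Then $V^2/4$ has the beta distribution with both parameters $(r-1)/2$, and so

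$$EV^{-4}=\frac{r-2}{4(r-5)},\qquad r\ge6. \tag{A.4}$$

Suppose first that $K(x)=\kappa(\|x\|)$ and $r\ge8$. Taking $\eta$ uniform on the sphere of radius $R$, and dividing by $\kappa(R)>0$, gives $2E\kappa(RV)-\kappa(R)\ge0$. The left side is continuous in $R$ and equals 1 at $R=0$. Multiply by $R^3$ and integrate to obtain

$$(2EV^{-4}-1)\int_0^\infty\kappa(R)R^3\,dR>0 .$$

The integral is finite, and (A.4) gives $2EV^{-4}\le1$. This is a contradiction.

Now let $K$ be general and $r\ge19$. For $0<s<1$, put $A_s=\{K>s\}$, and let $\rho_s$ be the radius of the ball with volume $|A_s|$. Integrability gives $0<M:=\sup_ss\rho_s^4<\infty$. The symmetric decreasing rearrangement of $K$ is at most $M\|x\|^{-4}$.

Take $\eta$ to be Lebesgue measure on $A_s$, and apply the Riesz rearrangement inequality (Lieb and Loss 2001, thm. 3.7). This gives

$$s^2|A_s|^2\le\Big(\int_{A_s}K\Big)^2\le2\iint_{A_s\times A_s}K(x-y)K(y)\,dx\,dy\le2M^2\rho_s^{-8}|A_s|^2J .$$

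Here $J=E(\|\xi-\xi'\|^{-4}\|\xi'\|^{-4})$, with $\xi$ and $\xi'$ independent and uniform in the unit ball. Taking the supremum over $s$ yields $J\ge1/2$.

On the other hand, $\|\xi-\xi'\|^2\ge\|\xi\|\,\|\xi'\|V^2$, where $V$ is the distance between the two directions and is independent of the radii. By (A.4),

$$J\le\frac r{r-2}\cdot\frac r{r-6}\cdot\frac{r-2}{4(r-5)}=\frac{r^2}{4(r-5)(r-6)}<\frac12$$

for $r\ge19$. This is again a contradiction. ∎

### Proof of Theorem 3

The proof compares two gamma combinations by locating a mode. This method goes back to Bock, Diaconis, Huffer, and Perlman (1987) and Székely and Bakirov (2003), and Hallman (2024) used it for chi-squared sums with bounded weights. A version for ratios, with an explicit threshold, is needed here. It relies on the theorem of Yamazato (1978) that every self-decomposable distribution on the line is unimodal. Finite linear combinations of independent gamma variables are self-decomposable.

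**Lemma A.2.** Let $\theta_1,\ldots,\theta_N\in[0,1]$ have sum $\nu>0$, and let $\zeta_1,\ldots,\zeta_N$ be iid standard normal. If $(\nu+4)/(N+2)\le t<1$, then

$$P\Big(\sum_j\theta_j\zeta_j^2>t\sum_j\zeta_j^2\Big)\le P\Big\{\mathrm{Beta}\Big(\frac\nu2,\frac{N-\nu}2\Big)>t\Big\}.$$

*Proof.* For a finitely supported measure $\alpha$ on $[0,1]$, let $W_\alpha=\sum_\xi(\xi-t)\Gamma_\xi$. Here the $\Gamma_\xi$ are independent gamma variables with shape $\alpha(\{\xi\})$ and scale 1. The characteristic function of $W_\alpha$ is

$$\varphi_\alpha(\omega)=\exp\int l(\xi)\,d\alpha(\xi),\qquad l(\xi)=-\log\{1-i\omega(\xi-t)\}.$$

Put

$$\alpha_0=\tfrac12\sum_j\delta_{\theta_j},\qquad \alpha_1=\tfrac\nu2\delta_1+\tfrac{N-\nu}2\delta_0,\qquad \alpha_s=(1-s)\alpha_0+s\alpha_1 .$$

The claim is that $P(W_{\alpha_0}>0)\le P(W_{\alpha_1}>0)$.

Every $\alpha_s$ has mass $N/2$ and first moment $\nu/2$. Taylor's formula therefore gives $\int l\,d(\alpha_1-\alpha_0)=\int_0^1l''(\xi)w(\xi)\,d\xi$, where

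$$w(\xi)=\tfrac12\sum_j\{\theta_j(1-\xi)-(\theta_j-\xi)_+\}\ge0 .$$

Since $l''(\xi)=(i\omega)^2\{1-i\omega(\xi-t)\}^{-2}$, differentiating $\varphi_{\alpha_s}$ in $s$ and then integrating gives

$$\varphi_{\alpha_1}-\varphi_{\alpha_0}=(i\omega)^2\int_0^1\!\!\int_0^1w(\xi)\,\varphi_{\alpha_s+2\delta_\xi}\,d\xi\,ds .$$

Let $g$ be the corresponding mixture of the densities of $W_{\alpha_s+2\delta_\xi}$. Then, in the sense of distributions,

$$P(W_{\alpha_1}>x)-P(W_{\alpha_0}>x)=-g'(x).$$

By right continuity at $x=0$, it suffices to show that each density in the mixture is nonincreasing on $(0,\infty)$.

Fix $0<s<1$ and $\xi\ne t$, and put $\alpha=\alpha_s+2\delta_\xi$. Since $|\varphi_\alpha(\omega)|=O(|\omega|^{-2-sN/2})$, the density $f$ of $W_\alpha$ is continuously differentiable. It is unimodal by Yamazato's theorem. Let $x_0$ be a mode.

Let $f_\eta$ denote the density of $W_{\alpha+\delta_\eta}$. It is the convolution of $f$ with a probability measure, so $f_\eta\le f(x_0)$. The formula for $\varphi_\alpha$ gives

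$$xf(x)=\int(\eta-t)f_\eta(x)\,d\alpha(\eta),\qquad f_\eta+(\eta-t)f_\eta'=f. \tag{A.5}$$

Differentiate the first identity at $x_0$, where $f'(x_0)=0$, and substitute the second. Because $\alpha$ has mass $N/2+2$, this yields

$$\int f_\eta(x_0)\,d\alpha(\eta)=(N/2+1)f(x_0).$$

Inserting this in the first identity of (A.5) gives

$$x_0f(x_0)=\int\eta f_\eta(x_0)\,d\alpha(\eta)-t(N/2+1)f(x_0)\le\{\nu/2+2-t(N/2+1)\}f(x_0)\le0 .$$

Hence $x_0\le0$, and $f$ is nonincreasing on $(0,\infty)$. ∎

To prove the theorem, put $N=n-d_0=\nu_1+\nu_2$. The matrix $\mathbf Q_h$ is the identity on $\mathcal M_0$. By Theorem 1, its eigenvalues $\theta_1,\ldots,\theta_N$ on $\mathcal M_0^\perp$ lie in $[0,1]$, and their sum is $\nu_1$. Under the null hypothesis,

$$(\mathrm{RSS}_0-\mathrm{RSS}_1,\ \mathrm{RSS}_0)\overset{d}{=}\sigma^2\Big(\sum_j\theta_j\zeta_j^2,\ \sum_j\zeta_j^2\Big).$$

The event $F>c$ is the event that the ratio of these two sums exceeds $t=\nu_1c/(\nu_2+\nu_1c)$. The condition $c\ge c^*$ is equivalent to $t\ge(\nu_1+4)/(N+2)$. Lemma A.2 now gives (6).

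For (7), append zeros to the $\theta_j$ until there are $N'$ of them. Apply Lemma A.2 with $t=c/N'$, and let $N'\to\infty$. ∎

### Proof of Theorem 4

*Part (a).* Write $\mathrm{RSS}_0-\mathrm{RSS}_1=\mathbf y^T(\mathbf Q_h-\mathbf P_0)\mathbf y$. This form is nonnegative definite and is invariant under shifts in $\mathcal M_0$. The acceptance region is thus convex and symmetric. The probability that a centered normal vector shifted by $\tau\boldsymbol\mu$ falls in such a set is nonincreasing in $\tau\ge0$ (Anderson 1955). This proves monotonicity.

For a local polynomial smoother, $\mathcal N^\perp$ contains $\mathcal M_0$ and every mean vector of model (1). Hence $\mathbf e=\boldsymbol\mu-\mathbf P_0\boldsymbol\mu$ is a nonzero element of $\mathcal N^\perp$. By Theorem 1,

$$\boldsymbol\mu^T(\mathbf Q_h-\mathbf P_0)\boldsymbol\mu=\mathbf e^T\mathbf Q_h\mathbf e>0 .$$

The statistic therefore tends to infinity in probability as $\tau\to\infty$.

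*Part (b).* The proof that (c) implies (a) in Theorem 1 used only response vectors that are constant on ties. If $K$ is not contractive, then some such vector $\boldsymbol\mu$ must violate (3). It is the mean vector of a regression function, and

$$\|\boldsymbol\mu-\mathbf S\boldsymbol\mu\|>\|\boldsymbol\mu\|\ge\|\boldsymbol\mu-\mathbf P_0\boldsymbol\mu\| .$$

Thus $(\mathrm{RSS}_0-\mathrm{RSS}_1)/\tau^2$ converges in probability to a negative number. ∎

### Proof of Theorem 5

*Part (a).* Each $\mathbf S_l$ vanishes on $\mathcal N_l$. Its range lies in $\mathcal N_l^\perp$, because the fitted values at a site $u_a$ have the form $\mathbf Z_i^T\hat{\boldsymbol\beta}(u_a)$. Put $\mathcal N_*=\bigcap_l\mathcal N_l$. Then $\mathbf A$ is the identity on $\mathcal N_*$ and maps $\mathcal N_*^\perp$ into itself.

By Theorem 1, no factor of $\mathbf A$ increases the norm. If $\|\mathbf A\mathbf y\|=\|\mathbf y\|$, then equality holds at every step, which forces $\mathbf y\in\mathcal N_1$, then $\mathbf y\in\mathcal N_2$, and so on. By compactness of the unit sphere, $\mathbf A$ has norm less than 1 on $\mathcal N_*^\perp$. This proves the convergence. The statement on eigenvalues is the case $L=1$, since an eigenvector with nonzero eigenvalue lies in the complexified range of the smoother.

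*Part (b).* Let $K(x)=e^{-x^2/2}$. Place $M$ observations at 0, $Mw$ observations at $b$, and one observation at each of $x_1=9/4$ and $x_2=2$. Let $\bar{\mathbf S}$ be the $4\times4$ matrix by which $\mathbf S$ acts on vectors that are constant on ties. Its eigenvalues are eigenvalues of $\mathbf S$, so it suffices to arrange that $\det\bar{\mathbf S}<0$.

Use the basis $\ell_0(x)=1-x/b$ and $\ell_b(x)=x/b$. The local Gram matrix at $u$ is $M\operatorname{diag}\{K(u),wK(u-b)\}+O(1)$. As $M\to\infty$, it follows that $\bar{\mathbf S}(u,0)\to\ell_0(u)$, that $\bar{\mathbf S}(u,b)\to\ell_b(u)$, and that

$$M\bar{\mathbf S}(u,x_j)\to K(u-x_j)\Big\{\frac{\ell_0(u)\ell_0(x_j)}{K(u)}+\frac{\ell_b(u)\ell_b(x_j)}{wK(u-b)}\Big\}.$$

Taking the Schur complement of the block indexed by $\{0,b\}$ gives $M^2\det\bar{\mathbf S}\to\det\mathbf H$. With $K_{ij}=K(x_i-x_j)$,

$$H_{ij}=\ell_0(x_i)\ell_0(x_j)\Big\{\frac{K_{ij}}{K(x_i)}-K(x_j)\Big\}+\frac{\ell_b(x_i)\ell_b(x_j)}w\Big\{\frac{K_{ij}}{K(b-x_i)}-K(b-x_j)\Big\}.$$

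Set $1/w=\tau b^2K(b-x_2)$, and let $b\to\infty$. The first term tends to $R_{ij}=K_{ij}/K(x_i)-K(x_j)$. Because $K(b-x_2)/K(b-x_1)\to0$, the second term tends to 0 for $i=1$ and to $\tau x_2x_jK_{2j}$ for $i=2$. Hence

$$\det\mathbf H\to\det\mathbf R+\tau x_2\,(R_{11}x_2-R_{12}x_1K_{12}).$$

Finally,

$$K(x_1)(R_{11}x_2-R_{12}x_1K_{12})=2(1-e^{-81/16})-\tfrac94e^{-1/16}(1-e^{-9/2})<2-\tfrac94\cdot\tfrac{15}{16}\cdot0.98<0 .$$

Choose $\tau$ large, then $b$ large, then a nearby rational $w$, and then a large $M$ such that $Mw$ is an integer. This makes $\det\bar{\mathbf S}<0$, so $\bar{\mathbf S}$ has a negative real eigenvalue. ∎

## REFERENCES

Anderson, T. W. (1955), "The Integral of a Symmetric Unimodal Function Over a Symmetric Convex Set and Some Probability Inequalities," *Proceedings of the American Mathematical Society*, 6, 170–176.

Azzalini, A., and Bowman, A. (1993), "On the Use of Nonparametric Regression for Checking Linear Relationships," *Journal of the Royal Statistical Society*, Ser. B, 55, 549–557.

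Bock, M. E., Diaconis, P., Huffer, F. W., and Perlman, M. D. (1987), "Inequalities for Linear Combinations of Gamma Random Variables," *Canadian Journal of Statistics*, 15, 387–395.

Bühlmann, P., and Yu, B. (2003), "Boosting With the $L_2$ Loss: Regression and Classification," *Journal of the American Statistical Association*, 98, 324–339.

Buja, A., Hastie, T., and Tibshirani, R. (1989), "Linear Smoothers and Additive Models" (with discussion), *The Annals of Statistics*, 17, 453–555.

Cleveland, W. S., and Devlin, S. J. (1988), "Locally Weighted Regression: An Approach to Regression Analysis by Local Fitting," *Journal of the American Statistical Association*, 83, 596–610.

Cornillon, P.-A., Hengartner, N., and Matzner-Løber, E. (2008), "Recursive Bias Estimation and $L_2$ Boosting," arXiv:0801.4629.

——— (2014), "Recursive Bias Estimation for Multivariate Regression Smoothers," *ESAIM: Probability and Statistics*, 18, 483–502.

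Fan, J., and Gijbels, I. (1996), *Local Polynomial Modelling and Its Applications*, London: Chapman & Hall.

Fan, J., Zhang, C. M., and Zhang, J. (2001), "Generalized Likelihood Ratio Statistics and Wilks Phenomenon," *The Annals of Statistics*, 29, 153–193.

Hallman, E. (2024), "Extremal Bounds for Gaussian Trace Estimation," arXiv preprint.

Hastie, T. J., and Tibshirani, R. J. (1990), *Generalized Additive Models*, London: Chapman & Hall.

Huang, L.-S., and Chen, J. (2008), "Analysis of Variance, Coefficient of Determination and $F$-Test for Local Polynomial Regression," *The Annals of Statistics*, 36, 2085–2109.

Lieb, E. H., and Loss, M. (2001), *Analysis* (2nd ed.), Providence, RI: American Mathematical Society.

Luati, A., and Proietti, T. (2010), "On the Spectral Properties of Matrices Associated With Trend Filters," *Econometric Theory*, 26, 1247–1261.

Maz'ya, V. (2002), "The Wiener Test for Higher Order Elliptic Equations," *Duke Mathematical Journal*, 115, 479–512.

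Székely, G. J., and Bakirov, N. K. (2003), "Extremal Probabilities for Gaussian Quadratic Forms," *Probability Theory and Related Fields*, 126, 184–202.

Tukey, J. W. (1977), *Exploratory Data Analysis*, Reading, MA: Addison-Wesley.

Yamazato, M. (1978), "Unimodality of Infinitely Divisible Distribution Functions of Class $L$," *The Annals of Probability*, 6, 523–531.

Zhang, C. M. (2003), "Calibrating the Degrees of Freedom for Automatic Data Smoothing and Effective Curve Checking," *Journal of the American Statistical Association*, 98, 609–628.
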